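# Distortion Tradeoffs for Hyperbolic Embeddings of Approximate Tree Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearly tree-like metric can be embedded in hyperbolic space by first approximating it with a tree. For $n$-point metrics satisfying the $\delta$-four-points condition, De Sa, Gu, Ré and Sala obtain distortion $n^{O(\delta)}$ in this way. We determine how far this guarantee can be improved. Up to absolute constants in front and in the exponent, the optimal worst-case distortion in $r$-dimensional hyperbolic space is

$$\Psi(n,\delta,r)=\min\Big\{n^{\delta},\ \max\big\{n^{1/r},\ (\log n)^{\delta},\ \sqrt{\log\log n}\big\}\Big\}.$$

The main ingredient is a new combinatorial construction. It embeds every such metric into a random dominating tree, and hence into $\ell_1$, with distortion $O((\log n)^{C\delta})$. The exponent is optimal up to the constant $C$. This interpolates between tree metrics and the classical $\Theta(\log n)$ bound for arbitrary metrics.

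## 1 Introduction

Trees embed in the hyperbolic plane with distortion arbitrarily close to one [22], but real hierarchies are seldom exact trees. De Sa, Gu, Ré and Sala [8] therefore work in two stages. They replace the input by a Steiner tree, using an algorithm of Abraham et al. [1], and then embed that tree. Their guarantee depends on a parameter $\delta\in[0,1]$ that measures how badly the input violates the four-points condition for trees. The resulting distortion is $(1+\delta)^{c_1\log n}(1+\varepsilon)$, a power of $n$ for every fixed $\delta>0$.

Almost all of this loss comes from the first stage, so extra dimensions do not reduce it. Abraham et al. showed that a single tree cannot do essentially better. This leaves open what other hyperbolic embeddings can achieve. One can ignore $\delta$ and use Bourgain's theorem [5], which gives $O(\log n)$ in high dimension. To our knowledge, the smaller of these two bounds was the best known, even for embeddings into $\ell_1$ or $\ell_2$.

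We begin by replacing the first stage. We release a particle from each data point and let the particles move toward a root, merging at random. Their trajectories form a tree that shortens no distance and has expected stretch $(\log n)^{O(\delta)}$, up to a constant factor. The stretch also has a light tail, which lets us combine the trees into one hyperbolic embedding. For example, at $\delta=1/\log\log n$ the earlier bounds give $O(\log n)$. We obtain $O(1)$ in $\ell_1$ and the optimal $\Theta(\sqrt{\log\log n})$ in hyperbolic space.

Next, we construct one metric that is hard in every dimension. It shows that the two-stage method is optimal, apart from the value of $c_1$, in all dimensions $r\le 1/\delta$. Beyond that threshold the distortion decays as $n^{\Theta(1/r)}$ until it reaches the floor set by our construction.

These results are asymptotic. Our constants are large, and the new upper bound improves on Bourgain's only when $\delta$ is below a small absolute constant. Earlier work and the sources of our techniques are discussed in Appendix B. Proofs are in Appendices C–E.

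## 2 Background

We fix notation and state the results that we use. Logarithms are natural, $n\ge16$, and $c$, $C$ and all implied constants are absolute.

**Hyperbolic spaces.** We write $\mathbb H_r$, $r\ge2$, for hyperbolic space of curvature $-1$, and $d_H$ for its distance. The exponential map sends the unit ball of $\mathbb R^r$ onto a unit ball of $\mathbb H_r$. On this ball it multiplies distances by factors between $1$ and $\sinh 1<2$.

**Fidelity measures.** A map $f$ has *distortion* at most $F$ if, for some scale $\sigma>0$, it multiplies every distance by a factor in $[\sigma,F\sigma]$. This is the worst-case distortion of [8]. A weighted tree $T$ containing $X$ *dominates* $(X,d)$ if $d_T\ge d$. The *expected stretch* of a random dominating tree is $\max_{x\ne y}\mathbb E\,d_T(x,y)/d(x,y)$.

**Approximate tree metrics.** A metric satisfies the *$\delta$-four-points condition* ($\delta$-4PC) [1] if, whenever

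$$S_1=d(w,x)+d(y,z)\ \le\ S_2=d(w,y)+d(x,z)\ \le\ S_3=d(w,z)+d(x,y),$$

we have

$$S_3\le S_2+2\delta\min\{d(w,x),d(y,z)\}.$$

Tree metrics satisfy it with $\delta=0$, and all metrics satisfy it with $\delta=1$. If two of the four points coincide, then $S_2=S_3$. Let $D_r(n,\delta)$ be the supremum, over $\delta$-4PC metrics with at most $n$ points, of the least distortion in $\mathbb H_r$.

**Known results.**

- **(F1)** An $n$-point $\delta$-4PC metric embeds in a weighted tree with distortion $(1+\delta)^{c_1\log n}$ [1].
- **(F2)** A finite weighted tree embeds in $\mathbb H_2$ with distortion $1+\varepsilon$, for every $\varepsilon>0$ [22].
- **(F3)** An $n$-point metric embeds in $\ell_2$ with distortion $O(\log n)$ [5], and in a random dominating tree with expected stretch $O(\log n)$ [9].
- **(F4)** An $n$-vertex weighted tree embeds in $\ell_2$ with distortion $O(\sqrt{\log\log n})$ [17]. Complete binary trees require this order [6].
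- **(F5)** For every graph on at most $n$ vertices and every $L>0$, there is a random vertex partition with two properties. Vertices in the same part are at graph distance at most $L$. Vertices at graph distance $k$ are separated with probability at most $C_0k\log n/L$ [3, 7, 9].
- **(F6)** Any $m\ge2$ points of $\mathbb H_r$ can be mapped to a weighted tree so that $d_H-C\log m\le d_T\le d_H$, with $C$ independent of $r$ [13].
- **(F7)** For all large even $m$ there is a connected 3-regular graph on $m$ vertices with the following property. For $p\in\{1,2\}$ and every map $f$ into $\ell_p$, the average of $\|f(u)-f(v)\|_p^p$ over all pairs is at most $C$ times its average over edges [16; 18, Ch. 15].

## 3 A Randomized Combinatorial Construction

Our main result replaces the single tree of (F1) with a random one.

**Theorem 3.1.** *Let $0<\delta\le10^{-4}$, and let $(X,d)$ be a $\delta$-4PC metric with at most $n$ points. There are a finitely supported random dominating tree $T$ and a number $A=O((\log n)^{12288\,\delta})$ such that, for all $x\neq y$ and $\lambda\ge1$,*

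$$\Pr\big[d_T(x,y)>\lambda A\,d(x,y)\big]\le\lambda^{-1/(1536\,\delta)}.$$

The usual route to random trees partitions the metric at every scale. That produces ultrametrics, which have expected stretch $\Omega(\log n)$ even on a path, where $\delta=0$ [3]. We instead partition auxiliary graphs in which a long path toward the root takes few hops.

### 3.1 The Coalescing Construction

Scale $d$ so that the smallest nonzero distance is $1$, and let $\Phi$ be the diameter. Fix a root $o\in X$. Define the *height* of a point, and its *age* at time $t$, by

$$h(x)=\Phi-d(o,x)\in[0,\Phi],\qquad a_t(x)=t-h(x).$$

In an exact tree, a particle that leaves $x$ at time $h(x)$ and climbs at unit speed meets every other particle at their lowest common ancestor. We imitate this with particles that jump between data points.

The parameters are

$$\theta=128\delta,\qquad K=\Big\lceil\max\big\{16000^2,\ (7C_0\log^2n)^{8\theta}\big\}\Big\rceil,\qquad W=\frac K{80},\qquad L=K^{1/(2\theta)},\qquad R_j=K^j .$$

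They satisfy

$$K+1\le L,\qquad 100(2L)^\theta\le200\sqrt K\le W. \tag{1}$$

Let $G_t$ be the graph on the points of positive age at time $t$ in which distinct $x,y$ are adjacent when

$$d(x,y)\le\min\{a_t(x),a_t(y)\}/W .$$

An edge of $G_t$ remains an edge at all later times.

Particles jump only at deterministic times called *checkpoints*, each of which has a *level*. Let $J$ be least with $R_J\ge2\Phi$. For $j=J,J-1,\dots,0$ in turn, do the following.

- In each interval $[2iR_j,(2i+1)R_j]$, $i=0,1,2,\dots$, choose a candidate $s$ at distance at least $R_j/(3n)$ from every height. This is possible because the excluded set has length at most $2R_j/3$.
- Keep $s$ as a checkpoint of level $j$ unless a checkpoint of higher level lies in $(s-R_j,\ s+R_{j+1}/2)$.

The second rule creates a quiet period before each checkpoint. Smaller jumps then have time to become edges of the graph.

**Algorithm 1 (coalescing construction).**

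1. Let time increase from $0$. At time $h(x)$, place particle $x$ on the point $x$.
2. At each checkpoint $t$, draw an independent partition of $G_t$ from (F5), with parameter $L$.
3. If $t$ has level $j$, every particle on a point of age at most $10R_j$ jumps to the youngest point of its part. Ties are broken by a fixed order on $X$.
4. Let $\mu(x,y)$ be the first time that particles $x$ and $y$ occupy the same point, or $2\Phi$ if they have not met by then.
5. Take a segment $[h(x),2\Phi]$ for each $x$, with $x$ at its lower end. Glue the segments of $x$ and $y$ along $[\mu(x,y),2\Phi]$. Multiply all lengths by $36K$ and output the result $T$.

Particles that meet stay together. So $T$ is a tree, with at most $2n$ vertices, and

$$d_T(x,y)=36K\big(2\mu(x,y)-h(x)-h(y)\big). \tag{2}$$

Only finitely many checkpoints affect $T$. We write $p_t(x)$ for the position of particle $x$ after all checkpoints up to and including time $t$. Its height is nondecreasing in $t$ and at most $t$.

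### 3.2 Analyzing the Construction

The four-points condition enters only through the next lemma, and only for quadruples that contain the root. A walk in $G_t$ may visit very old points, where its steps can be very long. Even so, if it has few edges, the distance between its ends is controlled by their own ages.

**Lemma 3.2.** *If $x$ and $y$ are joined by a walk of at most $2L$ edges in $G_t$, then $d(x,y)\le3\max\{a_t(x),a_t(y)\}$.*

Applying this at each level prevents errors from accumulating across scales.

**Lemma 3.3.** *Let $j\ge0$ and $h(x)\le s\le s'\le s+R_j$. Suppose that $a_s(p_s(x))\le10R_j$, or that every checkpoint in $(s,s']$ has level at most $j$. Then $d(p_s(x),p_{s'}(x))\le36R_j$.*

This implies that $T$ dominates $X$. To bound the stretch, we show that two particles get repeated chances to merge. Their own trajectories supply a short walk between them.

**Lemma 3.4.** *Let $x\ne y$ and $t_0=\max\{h(x),h(y)\}$. Let $0\le j\le J-2$ satisfy $R_j\ge d(x,y)$. There is a deterministic checkpoint*

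$$t\in[\,t_0+R_{j+1}/2,\ t_0+2R_{j+3}\,]$$

*such that, conditioned on any outcome of the earlier partitions, $\Pr[p_t(x)\ne p_t(y)]\le K^{-1/(4\theta)}$.*

Each missed chance costs a factor $K^3$ in stretch and has probability at most $K^{-1/(4\theta)}$. This gives the tail bound of Theorem 3.1, as we verify in Appendix D.

### 3.3 Embedding into Hyperbolic Space

The tail bound controls the second moment of the stretch, which is what a Euclidean combination of the trees requires.

**Corollary 3.5.** *For every $\delta\in(0,1]$, a $\delta$-4PC metric with at most $n$ points embeds*

1. *in a random dominating tree with expected stretch $O((\log n)^{C\delta})$, and in $\ell_1$ with that distortion;*
2. *in $\ell_2$ with distortion $O((\log n)^{C\delta}\sqrt{\log\log n})$;*
3. *in $\mathbb H_r$ with distortion $O(n^{3/r}(\log n)^{C\delta}\sqrt{\log\log n})$.*

We can also place a few of the trees in separate planes and report the smallest distance.

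**Corollary 3.6.** *In the setting of Theorem 3.1, for every $k\ge1$ there are maps $f_1,\dots,f_k:X\to\mathbb H_2$ and scales $\tau_i>0$ such that, for all $x,y$,*

$$d(x,y)\le\min_i\frac{d_H(f_i(x),f_i(y))}{\tau_i}\le2A\,n^{3072\,\delta/k}\,d(x,y).$$

## 4 Lower Bounds

We now show that every term of $\Psi$ is necessary.

### 4.1 A Metric That Is Hard at Every Scale

A hyperbolic embedding is free to choose its scale. At small scales the target is nearly Euclidean, and at large scales it is nearly a tree. We defeat both choices by joining a small piece that is hard for Euclidean space to a much larger piece that is hard for trees.

**Lemma 4.1.** *Let $\delta\in(0,1]$.*

1. *For every metric $\rho$, the metric $\rho^\delta$ satisfies the $\delta$-4PC.*
2. *If two $\delta$-4PC metrics are glued at one point, with distances between the pieces measured through that point, the result satisfies the $\delta$-4PC.*

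The small piece combines a uniform metric, a binary tree, and the $\delta$th power of an expander metric. The large piece is the $\delta$th power of a cycle metric.

**Proposition 4.2.** *For every $n$ and $\delta\in(0,1]$, there is a $\delta$-4PC metric with at most $n$ points whose distortion in $\mathbb H_r$ is $\Omega(\Psi(n,\delta,r))$ for every $r\ge2$. Its distortion in $\ell_1$, and its expected stretch in any random dominating tree, are $\Omega((\log n)^\delta)$.*

### 4.2 The Dimension–Distortion Tradeoff

**Theorem 4.3.** *For all $n\ge16$, $\delta\in(0,1]$ and $r\ge2$,*

$$c\,\Psi(n,\delta,r)\ \le\ D_r(n,\delta)\ \le\ C\,\Psi(n,\delta,r)^{C}.$$

*Proof.* The lower bound is Proposition 4.2. If $\Psi=n^\delta$, the upper bound is that of [8], obtained from (F1) and (F2). Otherwise each of $n^{1/r}$, $(\log n)^\delta$ and $\sqrt{\log\log n}$ is at most $\Psi$, and Corollary 3.5(3) applies. ∎

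We draw three conclusions about the worst case.

- Up to dimension $1/\delta$, no method improves on the two-stage construction by more than a constant in the exponent.
- With $r\ge\log n$, the optimal distortion is $\big((\log n)^{\delta}\log\log n\big)^{\Theta(1)}$, unless a single tree already does better.
- Separate planes can beat one space with as many coordinates. For small fixed $\delta$ and $k=\lfloor1/(2\delta)\rfloor$, Corollary 3.6 recovers all distances within a factor $n^{O(\delta^2)+o(1)}$, while $\mathbb H_{2k}$ requires distortion $\Omega(n^\delta)$.

## 5 Conclusion and Future Work

We determined the worst-case hyperbolic distortion of approximate tree metrics in every dimension, up to constants in the exponent. Finding those constants remains open. In particular, we do not know whether the Euclidean distortion is $o(\log n)$ for every fixed $\delta<1$. It would also be useful to know whether the minimum in Corollary 3.6 can be replaced by the product metric on $(\mathbb H_2)^k$.

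## A Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $o$, $\Phi$ | root and diameter of $X$ |
| $h(x)$, $a_t(x)$ | height $\Phi-d(o,x)$ and age $t-h(x)$ |
| $G_t$ | graph joining points whose distance is at most $1/W$ times both ages |
| $L$ | bound on the hop diameter of a part |
| $R_j=K^j$ | time scale of level $j$ |
| $p_t(x)$ | position of particle $x$ at time $t$ |
| $\mu(x,y)$ | merging time, capped at $2\Phi$ |

## B Related Work

The closest work is that of Abraham et al. [1]. They introduced the $\delta$-4PC and proved that the optimal distortion for one tree is $(1+\delta)^{\Theta(\log n)}$. De Sa et al. [8] transferred the upper bound to hyperbolic space. Later work addresses numerical precision and the placement of children in the second stage [19, 24, 27]. Other work fits a single tree under additive or averaged hyperbolicity assumptions [23, 25, 26].

Random tree-like embeddings of Gromov hyperbolic spaces were studied by Krauthgamer and Lee [15] and by Gartland [11], with applications under local doubling or finite Nagata dimension assumptions. Gartland also treats powers of metrics. Gromov hyperbolicity bounds the four-point error by one fixed length. The $\delta$-4PC allows errors at every scale, and we assume no dimension bound. For the special metrics $\rho^\delta$, expected stretch $O((\log n)^\delta)$ follows at once from [9] and Jensen's inequality. Theorem 3.1 handles arbitrary $\delta$-4PC metrics, where this behavior can be interleaved with long geodesic paths.

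Several of our tools adapt older ideas. Bottom-up clustering at widely separated scales goes back to [2], and the random partitions come from [3, 7, 9]. The graphs $G_t$ are discrete analogues of the quasihyperbolic metric [12]. The halving step in Lemma 3.2 follows the chain arguments of Frink [10] and Gromov [13]; see also [4]. Several trees were used to predict network distances in [21].

Our lower bound assembles the classical obstructions of [6, 16, 20]. As we recall, small powers of metrics also underlie the lower bounds in [1], and we claim no novelty for Lemma 4.1.

## C Proof of Lemma 3.2

Fix $t$, write $a=a_t$, and define the shifted Gromov product

$$g(x,y)=\tfrac12\big(a(x)+a(y)-d(x,y)\big).$$

**A three-point inequality.** Suppose that $x,y,z$ have ages at most $\bar a$ and that $g(x,y),g(y,z)\ge\gamma$. We claim that

$$g(x,z)\ge\gamma-2\delta(\bar a-\gamma). \tag{3}$$

The three sums for the quadruple $x,y,z,o$ equal a common constant minus $2g(x,y)$, $2g(y,z)$ and $2g(x,z)$. If $g(x,z)\ge\gamma$, then (3) holds because $\bar a\ge\gamma$. Otherwise the largest sum contains $d(x,z)$, and the smallest contains $d(x,y)$ or $d(y,z)$. The $\delta$-4PC gives

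$$\gamma-g(x,z)\le\delta\max\{d(x,y),d(y,z)\}\le2\delta(\bar a-\gamma).$$

**The induction.** Put $\beta=8\delta\le1/16$ and $\epsilon_m=10m^\theta/W$. By (1), $\epsilon_m\le1/10$ for $m\le2L$. We prove the following by induction on $m\le 2L$. For every walk $x_0,\dots,x_m$ in $G_t$ and every $b>0$ that is at most all of its ages,

$$g(x_0,x_m)\ge(1-\epsilon_m)b-\beta\big(a(x_0)+a(x_m)-2b\big). \tag{4}$$

For $m=0$ we have $g=a(x_0)\ge b$. For $m=1$, the definition of an edge gives $g\ge(1-\frac1{2W})b$.

Let $m\ge2$. The right side of (4) increases with $b$, so we may take $b$ to be the smallest age on the walk. Set

$$u_i=a(x_i)-b,\qquad \epsilon=\epsilon_m,\qquad \omega=\epsilon b\ge10b/W.$$

Some $u_i$ is zero, and our goal is $g(x_0,x_m)\ge b-\omega-\beta(u_0+u_m)$. Since age is 1-Lipschitz,

$$|u_{i\pm1}-u_i|\le(b+u_i)/W\le\omega/10+u_i/100. \tag{5}$$

By symmetry, assume $u_0\ge u_m$.

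*Case 1: $B:=u_0>3\omega$.* Let $i$ be the first index with $u_i\le B/2$. By (5),

$$u_i>B/2-B/30-B/200>B/3.$$

A point of age $b$ must therefore come after $x_i$, so $0<i<m$. Induction on $x_0,\dots,x_i$, with lower bound $b+u_i$, gives

$$g(x_0,x_i)\ge(1-\epsilon)(b+u_i)-\beta B\ge b-\omega+0.3B-B/16\ge b-\omega.$$

Induction on $x_i,\dots,x_m$, with lower bound $b$, gives $g(x_i,x_m)\ge b-\Gamma$, where

$$\Gamma=\omega+\beta(B/2+u_m)\le B.$$

Apply (3) with $\bar a=b+B$ and $\gamma=b-\Gamma$:

$$g(x_0,x_m)\ge b-\Gamma-4\delta B=b-\omega-\beta(B+u_m).$$

*Case 2: $u_0,u_m\le3\omega$.* Let $i$ be the last index at most $m/2$ with $u_i\le3\omega$. Let $j$ be the first index greater than $m/2$ with $u_j\le3\omega$. Put $\gamma=b-(1-16\delta)\omega$.

The walks $x_0,\dots,x_i$ and $x_j,\dots,x_m$ have at most $m/2$ edges. Since $2^{-\theta}\le1-\theta/2=1-64\delta$, induction gives

$$g(x_0,x_i),\ g(x_j,x_m)\ \ge\ b-2^{-\theta}\omega-6\beta\omega\ \ge\ \gamma.$$

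If $j=i+1$, then $g(x_i,x_j)\ge b-\omega/20\ge\gamma$. Otherwise every index strictly between $i$ and $j$ has $u>3\omega$, and (5) gives $u_i,u_j>2\omega$. The walk $x_i,\dots,x_j$ then avoids the points of age $b$, so it has fewer than $m$ edges. Induction with lower bound $b+2\omega$ gives

$$g(x_i,x_j)\ge(1-\epsilon)(b+2\omega)-2\beta\omega\ge b\ge\gamma.$$

Now apply (3) twice with $\bar a=b+3\omega$:

$$\bar a-g(x_0,x_m)\le(1+2\delta)^2(\bar a-\gamma)=4(1+2\delta)^2(1-4\delta)\,\omega\le4\omega.$$

Thus $g(x_0,x_m)\ge b-\omega$, which completes the induction.

Finally, (4) implies $g(x,y)\ge-\beta(a(x)+a(y))$ for the ends $x,y$ of the walk. Hence

$$d(x,y)\le(1+2\beta)(a(x)+a(y))\le3\max\{a(x),a(y)\}.\qquad∎$$

## D Construction Proofs

We first record the properties of the checkpoints.

**Lemma D.1.**

- (a) *Distinct checkpoints of level at least $j$ are at least $R_j$ apart.*
- (b) *If a checkpoint $v$ of level $i$ precedes a checkpoint $t$ of higher level, then $t-v\ge R_{i+1}/2$.*
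- (c) *At a checkpoint of level $\ell$, every nonnegative age is at least $R_\ell/(3n)$.*
- (d) *Let $s\ge0$ and $0\le j\le J$. Let $t$ be the first checkpoint after $s$ of level at least $j$, and let $\ell$ be its level. Then $t-s\le\min\{R_{j+1},4R_\ell\}$.*

*Proof.* Parts (a)–(c) follow directly from the two rules defining checkpoints.

For (d), the interval $[s+R_j,s+4R_j]$ contains a candidate $u$ of level $j$. If $t\le u$ we are done. Otherwise $u$ was discarded, so a checkpoint $v$ of level greater than $j$ lies in $(s,u+R_{j+1}/2)$. Then $u<t\le v$, and

$$t-s\le4R_j+R_{j+1}/2\le R_{j+1}.$$

Moreover $v\in[t,t+R_{j+1}/2)$, so $t$ cannot have level $j$. Hence $R_{j+1}\le R_\ell$. ∎

**Proof of Lemma 3.3.** We use induction on $j$. If $a_s(p_s(x))>10R_j$ and only levels at most $j$ occur, the particle does not move. So assume $a_s(p_s(x))\le10R_j$.

Put $t=s+2R_j$. Every position occupied during $[s,s']$ has age between $R_j$ and $12R_j$ at time $t$. By Lemma D.1(a), the interval $(s,s']$ contains at most one checkpoint $v$ of level at least $j$. The ends of a jump at $v$ are joined by at most $L$ edges of $G_v$, and these are also edges of $G_t$.

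If $j=0$ there are no other jumps. If $j\ge1$, cut $(s,s']$ into $K$ equal intervals. Split the one containing $v$, if any, into its parts before and after $v$. The remaining jumps now lie in at most $K+1$ intervals of length at most $R_{j-1}$, containing only levels at most $j-1$. By induction, the displacement over each is at most $36R_{j-1}\le R_j/W$. So the positions at its two ends are equal or adjacent in $G_t$.

Thus $p_s(x)$ and $p_{s'}(x)$ are joined by at most $K+1+L\le2L$ edges of $G_t$. Lemma 3.2 bounds their distance by $3\cdot12R_j$. ∎

**Proof of Lemma 3.4.** We choose a time $s<t$ at which the two positions are equal or adjacent in $G_t$. We then follow both particles from $s$ to $t$.

*Choosing $s$ and $t$.* Both particles are born in $[t_0-R_j,t_0]$. Let $t'$ be the first checkpoint after $t_0$ of level at least $j+2$.

- If $t'-t_0\ge R_{j+1}/2$, take $s=t_0$ and $t=t'$. One particle has not yet moved at time $s$, so Lemma 3.3 gives $d(p_s(x),p_s(y))\le37R_j$.
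- Otherwise take $s=t'$, and let $t$ be the next checkpoint of level at least $j+2$. Then $t-s\ge R_{j+2}$. Both particles were born at most $R_{j+1}$ before $s$, so Lemma 3.3 gives $d(p_s(x),p_s(y))\le73R_{j+1}$.

In both cases

$$d(p_s(x),p_s(y))\le74(t-s)/K\le(t-s)/W.$$

These two positions have age at least $t-s$ at time $t$, so they are equal or adjacent in $G_t$.

Let $\ell\ge j+2$ be the level of $t$. Every checkpoint in $(s,t)$ has level at most $j+1$. Lemma D.1(d) gives $t-s\le\min\{R_{j+3},4R_\ell\}$, so $t$ lies in the stated interval. The positions just before $t$ have age at most $4R_\ell+R_{j+1}\le10R_\ell$. Step 3 of the algorithm therefore applies to both particles at $t$.

*Following one particle.* Start with $u=s$ and repeat the following until the particle has no jump in $(u,t)$.

Let $i$ be the largest integer at most $j+1$ with $t-u\ge R_{i+1}/2$. By Lemma D.1(b), every checkpoint in $(u,t)$ has level at most $i$. In particular $i\ge0$. Put $u'=u+R_i$. Lemma 3.3 bounds the displacement from $u$ to $u'$ by $36R_i$, while

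$$t-u'\ge(K/2-1)R_i\ge36WR_i.$$

So the positions at times $u$ and $u'$ are equal or adjacent in $G_t$. Replace $u$ by $u'$.

*Counting the steps.* Whenever the value $i$ is used, we have $t-u\le R_{i+2}$. This follows from the maximality of $i$ if $i\le j$, and from $t-s\le R_{j+3}$ if $i=j+1$. Each value of $i$ is therefore used at most $K^2$ times.

Also, whenever a step is taken, the particle jumps at some checkpoint $v\in(u,t)$, say of level $i'$. By Lemma D.1(b), the point it leaves has age at time $t$ at most

$$10R_{i'}+(t-v)\le2(t-v).$$

By Lemma D.1(c), this age is at least $R_\ell/(3n)$. Hence $R_{i+2}\ge t-u>R_{j+2}/(6n)$. So at most $2+\log_K(6n)\le3\log n$ values of $i$ occur.

*Merging.* Whatever the earlier partitions were, the two positions just before $t$ are joined by at most $1+6K^2\log n\le7K^2\log n$ edges of $G_t$. If they fall in the same part, the particles jump to the same point. By (F5), this fails with probability at most

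$$\frac{7C_0\log^2n\cdot K^2}{L}\le K^{1/(8\theta)}\,K^{1/(8\theta)}\,K^{-1/(2\theta)}=K^{-1/(4\theta)}.$$

Here we used the definition of $K$ and $\theta\le1/16$. ∎

**Proof of Theorem 3.1.**

*Domination.* We claim that $d(x,p_t(x))\le36K(t-h(x))$ for all $t\ge h(x)$. If $t-h(x)<1$, then $x$ has been isolated in every graph since its birth, and the particle has not moved. Otherwise apply Lemma 3.3 with $s=h(x)$, $s'=t$, and the least $j\ge 0$ for which $R_j\ge t-h(x)$.

If the particles meet at time $\mu(x,y)$, the claim and (2) give $d(x,y)\le d_T(x,y)$. Otherwise $\mu(x,y)=2\Phi$, and $d_T(x,y)\ge\Phi$.

*Stretch.* Let $t_0=\max\{h(x),h(y)\}$. Let $j_0\ge0$ be least with $R_{j_0}\ge d(x,y)$, so that $R_{j_0}\le Kd(x,y)$. For every integer $k\ge1$ we claim

$$\Pr\big[\mu(x,y)>t_0+2R_{j_0+3k}\big]\le K^{-k/(4\theta)}. \tag{6}$$

If $j_0+3k>J$, the event is empty because $\mu\le2\Phi\le R_J$. Otherwise apply Lemma 3.4 with $j=j_0,j_0+3,\dots,j_0+3(k-1)$. The resulting checkpoints are strictly increasing, since $2R_{j+3}<R_{j+4}/2$. The event in (6) requires a failure at all $k$ of them, so successive conditioning proves (6).

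Outside that event, (2) gives

$$d_T(x,y)\le36K\big(4R_{j_0+3k}+d(x,y)\big)\le180K^{3k+2}d(x,y)\le K^{3k+3}d(x,y).$$

Set $A=K^6=O((\log n)^{96\theta})$. Given $\lambda\ge1$, choose $k$ with $K^{3(k-1)}\le\lambda<K^{3k}$. Then $\lambda A\ge K^{3k+3}$, so

$$\Pr[d_T(x,y)>\lambda A\,d(x,y)]\le K^{-k/(4\theta)}\le\lambda^{-1/(12\theta)}.$$

Substituting $\theta=128\delta$ finishes the proof. ∎

**Proof of Corollary 3.5.** If $\delta>10^{-4}$, the tree and $\ell_2$ bounds follow from (F3). Otherwise the tail exponent in Theorem 3.1 exceeds $6$, so

$$\mathbb E\,d_T(x,y)^2\le A^2d(x,y)^2\Big(1+\int_1^\infty2\lambda^{-5}\,d\lambda\Big)\le2A^2d(x,y)^2.$$

This bounds the expected stretch. Next, use (F4) to choose maps $\phi_T$ into $\ell_2$ with

$$d_T(x,y)\le\|\phi_T(x)-\phi_T(y)\|\le C\sqrt{\log\log n}\;d_T(x,y).$$

The direct sum of the maps $\sqrt{\Pr[T]}\,\phi_T$ contracts no distance and expands by at most $O(A\sqrt{\log\log n})$. This proves (2).

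For every $\delta$, the metric $\mathbb E\,d_T$ is an average of tree metrics, so it embeds isometrically in $\ell_1$. This completes (1).

For (3), compose the Euclidean embedding with a Gaussian projection to $\mathbb R^r$, as in [14]. Each squared distance is multiplied by a variable distributed as $\chi_r^2/r$. Its lower tail at $z<1$ and its upper tail at $z>1$ are at most $(ze^{1-z})^{r/2}$. This is at most $n^{-2}$ at both

$$z_-=n^{-4/r}/e\qquad\text{and}\qquad z_+=2+8(\log n)/r.$$

By a union bound, some projection has distortion at most $\sqrt{z_+/z_-}=O(n^{3/r})$. Shrink its image into the unit ball and apply the exponential map. ∎

**Proof of Corollary 3.6.** Draw $k$ independent trees and take $\lambda=n^{3072\delta/k}$. A given pair has stretch greater than $\lambda A$ in all of them with probability at most $n^{-2}$. So for some choice of trees this happens to no pair. Embed each tree by (F2) with distortion at most $2$. ∎

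## E Lower Bound Proofs

**Proof of Lemma 4.1.**

(1) For $u\ge v\ge0$, concavity gives $(u+v)^\delta-u^\delta\le(2^\delta-1)v^\delta\le\delta v^\delta$. Hence $d=\rho^\delta$ satisfies

$$d(a,c)\le\max\{d(a,b),d(b,c)\}+\delta\min\{d(a,b),d(b,c)\}. \tag{7}$$

Label four points as in Section 2. Using relabelings that preserve each sum, assume that $e:=d(w,x)\le d(y,z)$ and $d(w,y)\le d(x,z)$.

If $d(w,y)\ge e$, then (7) gives $d(x,y)\le d(w,y)+\delta e$ and $d(w,z)\le d(x,z)+\delta e$. So $S_3\le S_2+2\delta e$.

If $d(w,y)<e$, then (7) gives $d(x,y)\le e+\delta e$ and $d(w,z)\le d(y,z)+\delta e$. So $S_3\le S_1+2\delta e\le S_2+2\delta e$.

(2) If a quadruple has two points in each piece, its two largest sums are equal. If it has three points in one piece, replace the fourth by the gluing point. This lowers all three sums by the same amount and increases no distance. The condition for the new quadruple therefore implies the condition for the original one. ∎

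**Proof of Proposition 4.2.** By adjusting constants, we may assume that $n$ is large. Let $m=2\lfloor n/8\rfloor$.

*The small piece.* Form $Y$ by gluing three spaces at a point $o$.

- The uniform metric on $m$ points. If it has distortion $F$ in $\mathbb R^r$, comparing volumes gives $m\le(2F+1)^r$. So $F=\Omega(n^{1/r})$.
- The largest complete binary tree with at most $m$ vertices. By (F4), its Euclidean distortion is $\Omega(\sqrt{\log\log n})$.
- The metric $\rho^\delta$, where $\rho$ is the path metric of the graph in (F7). Edges have length $1$. Since the degree is $3$, at least half of all pairs have distance $\Omega((\log n)^\delta)$. By (F7), the distortion in both $\ell_1$ and $\ell_2$ is $\Omega((\log n)^\delta)$.

The third space proves the claim for $\ell_1$, and hence for random dominating trees. Together, the three show that the distortion of $Y$ in $\mathbb R^r$ is

$$\Omega\Big(\max\big\{n^{1/r},\ (\log n)^\delta,\ \sqrt{\log\log n}\big\}\Big). \tag{8}$$

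*The large piece.* Let $E=C\log m$ be the error in (F6), and put $M=2En\operatorname{diam}Y$. Let $Z$ be the $m$-cycle with metric $M\rho_Z^\delta$, where $\rho_Z$ is its path metric. Glue $Z$ to $Y$ at $o$ to obtain $X$. This space has at most $n$ points, and it satisfies the $\delta$-4PC by Lemma 4.1.

Let $f:X\to\mathbb H_r$ have distortion $F$ at scale $\sigma$. Since $\Psi\le n$, we may assume $F\le n$.

*Small scales.* Suppose that $\sigma n\operatorname{diam}Y\le1$. Then $f(Y)$ lies in the unit ball about $f(o)$. Inverting the exponential map embeds $Y$ in $\mathbb R^r$ with distortion at most $2F$. So $F$ is bounded below by (8).

*Large scales.* Otherwise $\sigma M>2E$. Applying (F6) to $f(Z)$ gives a map $\phi$ from $Z$ into a tree such that, for $u\ne v$,

$$\tfrac12\sigma M\rho_Z(u,v)^\delta\le d_T(\phi(u),\phi(v))\le F\sigma M\rho_Z(u,v)^\delta. \tag{9}$$

Extend $\phi$ to the circle of length $m$ by traversing, at constant speed, the tree path between the images of consecutive vertices. Divide the circle into three closed arcs of length $m/3$. Their images are pairwise intersecting subtrees, so they share a point.

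Choose a preimage of this point in each arc. An open arc of length $m/3$ meets at most two of the three arcs, so two of these preimages are at least $m/6$ apart. Round them to nearest vertices $u$ and $v$. Each rounding moves the image by at most $F\sigma M/2$. Hence

$$\rho_Z(u,v)\ge m/6-1,\qquad d_T(\phi(u),\phi(v))\le F\sigma M.$$

By (9), $F\ge\frac12(m/6-1)^\delta=\Omega(n^\delta)$.

In both cases $F=\Omega(\Psi(n,\delta,r))$. ∎
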